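\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{framework}{Framework}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\density}[1]{\mathrm{D}(#1)}
\newcommand{\class}[1]{\textup{#1}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\eps}{\varepsilon}
\def\A{\mathcal{A}}\def\B{\mathcal{B}}\def\F{\mathcal{F}}
\def\K{\mathcal{K}}\def\M{\mathcal{M}}\def\R{\mathcal{R}}
\def\V{\mathcal{V}}\def\X{\mathcal{X}}\def\Y{\mathcal{Y}}
\def\Z{\mathcal{Z}}

\begin{document}

\title{\bf Parallel Solution of Semidefinite Programs\\
in Quantum Complexity Theory by Matrix Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

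\begin{abstract}
Wu (2010) showed that the equilibrium value attached to a semidefinite
feasibility problem of polylogarithmic width can be approximated in
\class{NC}, and deduced that \class{QIP(2)}, \class{QMAM} and
\class{product-QRG(2)} lie in \class{PSPACE}. That proof and its
successors rest on the regret bound for matrix multiplicative weights,
and on approximations of matrix exponentials and spectral projections.
We give a proof that needs none of these. The algorithm keeps one matrix
$M$ and moves it toward a best response to the state proportional to
$M^{p-1}$. Until an approximate equilibrium is reached, $\tr M^p$ drops,
by a one-line bound on a second derivative.

We also convert approximately feasible states into exactly feasible ones
by a single rational formula, with no use of fidelity. This recovers all
three containments. Apart from one truncation per round, the algorithms
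use exact arithmetic on rational matrices.
\end{abstract}

\section{Introduction}\label{sec:intro}

Semidefinite programs (SDPs) describe the optimal provers of many quantum
proof systems. These programs have exponential size, so a polynomial-time
solver gives only the upper bound \class{EXP}, while a solver in
\class{NC} gives \class{PSPACE}. This is how
$\class{QIP(2)}\subseteq\class{PSPACE}$~\cite{JUW09} and
$\class{QIP}=\class{PSPACE}$~\cite{JJUW11} were first proved, with the
matrix multiplicative weights method of Arora and Kale~\cite{AK07} as the
solver.

Wu~\cite{Wu10b} identified a general problem behind both results. Let $A$
and $B$ be Hermitian operators on $\X$ and $\Y$, let $\Psi$ be a
Hermiticity-preserving linear map from operators on $\X$ to operators on
$\Y$, and let $c$ be real. The \emph{feasibility problem} asks for a
density operator $\rho\in\density{\X}$ with $\ip{A}{\rho}\ge c$ and
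$\Psi(\rho)\le B$. Put
\[
 S(\rho)=\begin{pmatrix}c-\ip{A}{\rho}&\\&\Psi(\rho)-B\end{pmatrix},
 \qquad T=\{\Pi:0\le\Pi\le I\},\qquad
 \lambda^\star=\min_{\rho\in\density{\X}}\max_{\Pi\in T}\ip{S(\rho)}{\Pi}.
\]
The inner maximum is the trace of the positive part $S(\rho)_+$, so the
problem is feasible exactly when the \emph{equilibrium value}
$\lambda^\star$ is zero. Let $N(\Pi)$ be the Hermitian operator
satisfying $\ip{\rho}{N(\Pi)}=\ip{S(\rho)}{\Pi}$ for all
$\rho\in\density{\X}$. It is linear in $\Pi$. We give a new proof of the
main theorem of~\cite{Wu10b}.

\begin{theorem}[{\cite[Theorem 2]{Wu10b}}]\label{thm:main}
Consider instances of size $n$ for which $\Psi(\rho)$ is computable in
\class{NC} and $\norm{N(\Pi)}\le r$ for all $\Pi\in T$. If $r$ and
$1/\delta$ are polylogarithmic in $n$, then $\lambda^\star$ can be
computed to within $\delta$ in \class{NC}, together with
$\delta$-optimal strategies $\rho$ and $\Pi$.
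\end{theorem}

The simplest arguments we know for this theorem and its relatives are
those of~\cite{Wu10a,Wu10b}, of Gutoski and Wu~\cite{GW13}, and of Vidick
and Watrous~\cite[Section 4.4]{VW16}. Each plays matrix multiplicative
weights against best responses and applies the regret bound, which is
derived from the Golden--Thompson inequality. Each must then approximate
matrix exponentials and spectral projections in parallel. Our argument is
easiest to see in the following setting.

\begin{framework}\label{fw}
For a nonempty compact convex set $\K$ of Hermitian operators on $\X$, let
\[
 f(\rho)=\min_{M\in\K}\ip{\rho}{M},\qquad
 \mu=\max_{\rho\in\density{\X}}f(\rho).
\]
An \emph{oracle} for $\K$ is an \class{NC} algorithm which, given $\rho$
and an inverse polylogarithmic $\eps$, returns $G\in\K$ with
$\ip{\rho}{G}\le f(\rho)+\eps$.
\end{framework}

Shift $\K$ so that its elements are positive definite, and suppose that
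$M$ minimizes $\tr M^p$ over $\K$. First-order optimality says that $M$
is a best response to the state $\rho\propto M^{p-1}$. As in the power
method, $\rho$ is nearly a best response to $M$ once
$p\gg\log\dim\X$. So $(\rho,M)$ is an approximate equilibrium, and it
suffices to push $\tr M^p$ down for as long as the oracle shows a
direction in which to do so.

The table lists what this approach replaces. Each of the three lemmas is
proved here in a few lines, and the only algorithmic result quoted for
Theorem~\ref{thm:main} is that exact matrix arithmetic is in \class{NC}.

\begin{center}\small
\begin{tabular}{lll}
\hline
Task & In \cite{Wu10b,GW13} & Here\\
\hline
convergence & Golden--Thompson, regret bound, averaging
  & a second derivative (Lemma~\ref{lem:step})\\
next state & approximate matrix exponential & a matrix power\\
best response & approximate spectral decomposition
  & a rational formula (Lemma~\ref{lem:sign})\\
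exact feasibility & purifications, fidelity, Fuchs--van de Graaf
  & a rational formula (Lemma~\ref{lem:round})\\
\hline
\end{tabular}
\end{center}

Most of the ingredients have precedents. The iteration is the method of
Frank and Wolfe~\cite{FW56}, used in the manner of potential methods for
packing problems~\cite{PST95}; see~\cite{HBP26} for a recent application
to an exponentially smoothed eigenvalue. Smoothing by traces of powers
appears in Nesterov~\cite{Nes07}, and Lemma~\ref{lem:step} is a crude
form of the Hessian bound given there. Powers also replace exponentials
in the regret bounds of~\cite{ALO15}. Metger and Yuen~\cite{MY23} run
multiplicative weights with a polynomial in place of the spectral
projection, and Lemma~\ref{lem:sign} is in the same spirit.
Lemma~\ref{lem:round} is a variant of a lemma of Datta and
Renner~\cite{DR09}, whose filter involves square roots; see
also~\cite{Win16,RLD25}. The penalty term in Section~\ref{sec:qip} and
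the nested use of the solver in Section~\ref{sec:qrg} are
from~\cite{Wu10b}. Our contribution is the resulting short proof,
including the rational forms of Lemmas~\ref{lem:sign}
and~\ref{lem:round}.

Section~\ref{sec:prelim} states the lemmas and proves
Theorem~\ref{thm:main}. Section~\ref{sec:qip} treats \class{QIP(2)} and
\class{QMAM}, Section~\ref{sec:qrg} treats refereed games, and
Section~\ref{sec:concl} concludes. The lemmas are proved in
Appendix~\ref{app:proofs}, and bit lengths are bounded in
Appendix~\ref{app:precision}.

Two conventions apply throughout. First, $n$ is the size of an instance
written out as matrices, and ``polylogarithmic'' refers to $n$. For a
proof system on input $x$ we have $n=2^{\mathrm{poly}(|x|)}$. Second, all
data, including the gates of verifiers, have rational real and imaginary
parts. If the data of Theorem~\ref{thm:main} can only be approximated, we
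fix rational approximations of $A,B,c$ and of the matrix of $\Psi$ at the
start. Inverse polynomial accuracy changes every payoff by much less than
$\delta$.

\section{Preliminaries}\label{sec:prelim}

We write $\ip{X}{Y}=\tr X^*Y$. The spectral, Frobenius and trace norms
are $\norm{\cdot}$, $\norm{\cdot}_2$ and $\norm{\cdot}_1$. The set
$T=\{\Pi:0\le\Pi\le I\}$ is taken on whichever space the context
requires.

\subsection{Useful Lemmas and Facts}

The first lemma controls one step of the descent.

\begin{lemma}\label{lem:step}
If $M\ge I$ and $M+E\ge I$, then for every integer $p\ge2$,
\[
 \ln\tr(M+E)^p\le\ln\tr M^p+p\,\frac{\tr(M^{p-1}E)}{\tr M^p}+p^2\norm{E}^2 .
\]
\end{lemma}

The second gives a substitute for the projection onto the positive
eigenspace.

\begin{lemma}\label{lem:sign}
Let $X$ be Hermitian with $\norm{X}\le1$, let $k\ge1$ be an integer, and
put $\pi_k(X)=I-\bigl(I+(I+X)^k\bigr)^{-1}$. Then $\pi_k(X)\in T$ and
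\[
 X_+-I/k\;\le\;X\pi_k(X)\;\le\;X_+ .
\]
\end{lemma}

The third corrects the marginal of a state. It is needed only for the
applications.

\begin{lemma}\label{lem:round}
Let $\rho\in\density{\V\otimes\M}$, $\tau=\tr_\M\rho$ and
$\sigma\in\density{\V}$. Let $\Delta$ be positive definite with
$\tau\le\sigma+\Delta$, and put
\[
 L=\sigma(\sigma+\Delta)^{-1},\qquad
 \tilde\rho=(L\otimes I)\rho(L\otimes I)^*
   +(\sigma-L\tau L^*)\otimes\frac{I}{\dim\M}.
\]
Then $\tilde\rho$ is a density operator, $\tr_\M\tilde\rho=\sigma$, and
$\ip{R}{\tilde\rho}\ge\ip{R}{\rho}-2\sqrt{\tr\Delta}$ for all $R\in T$.
\end{lemma}

We quote two facts on parallel computation.

\begin{fact}[\cite{Csa76,BCP83,Gat93}]\label{fact:nc}
Sums, products and inverses of rational matrices, powers with exponent
given in unary, and comparisons and integer parts of rational numbers can
be computed exactly in \class{NC}.
\end{fact}

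\begin{fact}[\cite{Bor77}]\label{fact:pspace}
The class \class{NC(poly)} of problems decided by polynomial-space
uniform circuits of polynomial depth equals \class{PSPACE}.
\end{fact}

\subsection{Descent on the Trace of a Power}

In Framework~\ref{fw}, for any $\rho\in\density{\X}$ and $M\in\K$, both
$\mu$ and $\ip{\rho}{M}$ lie in the interval $[f(\rho),\lmax(M)]$. If its
length is at most $\delta$, then $\rho$ and $M$ are $\delta$-optimal and
$\ip{\rho}{M}$ is within $\delta$ of $\mu$. The algorithm in
Figure~\ref{fig:alg} finds such a pair. We assume $d=\dim\X\ge2$, since
for $d=1$ one oracle call suffices.

\begin{figure}[ht]
\noindent\hrulefill
\begin{enumerate}
\item Let $p=2\lceil\log_2d\rceil/\eps$ and $\eta=\eps/(4p)$. Let $M$ be
the oracle's answer to $I/d$.
\item Repeat:
\begin{enumerate}
\item Let $\rho=M^{p-1}/\tr M^{p-1}$, and let $G$ be the oracle's answer
to $\rho$ with accuracy $\eps$.
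\item If $\ip{\rho}{M-G}\le\eps$, return $(\rho,M)$. Otherwise replace
$M$ by $(1-\eta)M+\eta G$.
\end{enumerate}
\end{enumerate}
\noindent\hrulefill
\caption{The algorithm, for $1/\eps$ an integer and $I\le M\le2I$ on $\K$.}
\label{fig:alg}
\end{figure}

\begin{theorem}\label{thm:game}
Suppose that $\K$ has an oracle, that $\norm{M}\le r$ on $\K$, and that
$r$ and $1/\delta$ are polylogarithmic. Then one can find in \class{NC} a
state $\rho$ and a convex combination $M$ of oracle answers with
$\lmax(M)\le f(\rho)+\delta$.
\end{theorem}

\begin{proof}
Apply $M\mapsto(M+3rI)/(2r)$ to $\K$, so that $I\le M\le2I$ on $\K$. Run
the algorithm with $\eps=1/\lceil8r/\delta\rceil$. In the new scale it
suffices to reach $\lmax(M)\le f(\rho)+4\eps$.

\emph{The output is correct.} By the power mean inequality and
$d^{-1/p}\ge1-\eps/2$,
\[
 \ip{\rho}{M}=\frac{\tr M^p}{\tr M^{p-1}}
 \ge\Bigl(\frac{\tr M^p}{d}\Bigr)^{1/p}
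 \ge d^{-1/p}\lmax(M)\ge\lmax(M)-\eps .
\]
So the returned pair satisfies
\begin{equation}\label{eq:stop}
 \lmax(M)\le\ip{\rho}{M}+\eps\le\ip{\rho}{G}+2\eps\le f(\rho)+3\eps .
\end{equation}

\emph{There are few rounds.} An update adds $E=\eta(G-M)$ to $M$, and
$\norm{E}\le\eta$. By Lemma~\ref{lem:step}, it decreases $\ln\tr M^p$ by
at least
\begin{equation}\label{eq:drop}
 p\eta\,\frac{\ip{\rho}{M-G}}{\ip{\rho}{M}}-(p\eta)^2
 \ge\frac{\eps}{4}\cdot\frac{\eps}{2}-\frac{\eps^2}{16}=\frac{\eps^2}{16}.
\end{equation}
Since $d\le\tr M^p\le2^pd$ on $\K$, there are at most $16p/\eps^2$
updates. This number is polylogarithmic, and each round is in \class{NC}
by Fact~\ref{fact:nc}. A truncation of $\rho$, given in
Appendix~\ref{app:precision}, keeps all numbers of polynomial length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\K=\{-N(\Pi):\Pi\in T\}$, so that $f(\rho)=-\tr S(\rho)_+$ and
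$\mu=-\lambda^\star$. The map $N$ is computable in \class{NC}: by
polarization, the entries of $N(\Pi)$ are read off from
$\ip{S(\rho)}{\Pi}$ at the pure states along $e_j$, $e_j+e_l$ and
$e_j+ie_l$.

The bound on $N(\Pi)$ for rank-one projections $\Pi$ gives
$\norm{S(\rho)}\le r$. Let $\Pi=\pi_k(S(\rho)/r)$ with
$k=\lceil r(1+\dim\Y)/\eps\rceil$, which is polynomial in $n$. By
Lemma~\ref{lem:sign}, $\ip{S(\rho)}{\Pi}\ge\tr S(\rho)_+-\eps$, so
returning $-N(\Pi)$ is an oracle for $\K$. Theorem~\ref{thm:game} now
gives $\rho$ and the value. Its matrix $M$ equals $-N(\Pi)$ for the
corresponding convex combination $\Pi$ of the oracle's choices, and this
$\Pi$ is $\delta$-optimal.
\end{proof}

\section{QIP(2) and QMAM Cases}\label{sec:qip}

One type of constraint covers both classes. Let $\V=\A\otimes\B$, let
$\alpha\in\density{\A}$ be given, and put
\[
 \F=\{\rho\in\density{\V\otimes\M}:\ \tr_\M\rho=\alpha\otimes\beta
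 \text{ for some }\beta\in\density{\B}\}.
\]

\subsection{Solution to the Constrained Problem}

\begin{theorem}\label{thm:constrained}
Let $\R\subseteq T$ be a nonempty compact convex set of operators on
$\V\otimes\M$ that has an oracle. Put $h(\rho)=\min_{R\in\R}\ip{\rho}{R}$
and $\nu=\max_{\rho\in\F}h(\rho)$. If $1/\delta$ is polylogarithmic, one
can compute in \class{NC} a state $\tilde\rho\in\F$ with
$h(\tilde\rho)\ge\nu-\delta$, and a number within $\delta$ of $\nu$.
\end{theorem}

\begin{proof}
Let $\gamma=\delta/3$ and
$\Xi(\rho)=\tr_\M\rho-\alpha\otimes\tr_{\A\otimes\M}\rho$. Take
\[
 \K=\{R-\gamma^{-1}\Xi^*(\Pi):R\in\R,\ \Pi\in T\},\qquad\text{so that}\qquad
 f(\rho)=h(\rho)-\gamma^{-1}\tr\Xi(\rho)_+ .
\]
Since $\Xi(\rho)$ is a difference of two states, $\norm{\Xi(\rho)}\le1$
and $\norm{\Xi^*(\Pi)}\le1$. Thus $\K$ is bounded by $r=1+1/\gamma$, and
the oracle for $\R$ together with Lemma~\ref{lem:sign} gives an oracle
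for $\K$. As $f=h$ on $\F$, we have $\mu\ge\nu$, and
Theorem~\ref{thm:game} finds $\rho$ with $f(\rho)\ge\nu-\gamma$.

Let $X=\Xi(\rho)$ and $\Delta=X\pi_k(X)+2I/k$, where
$k=\lceil2\dim\V/\gamma^2\rceil$. By Lemma~\ref{lem:sign}, $\Delta$ is
positive definite, $\Delta\ge X$, and $\tr\Delta\le\tr X_++\gamma^2$.
Lemma~\ref{lem:round} with $\sigma=\alpha\otimes\tr_{\A\otimes\M}\rho$
gives $\tilde\rho\in\F$, computable by Fact~\ref{fact:nc}, with
\[
 h(\tilde\rho)\ge h(\rho)-2\sqrt{\tr\Delta}
 \ge h(\rho)-\gamma^{-1}\tr\Delta-\gamma
 \ge f(\rho)-2\gamma\ge\nu-\delta .
\]
If $R$ is the answer of the oracle for $\R$ to $\tilde\rho$ with accuracy
$\delta$, then $|\ip{\tilde\rho}{R}-\nu|\le\delta$.
\end{proof}

A singleton $\R=\{R\}$ has a trivial oracle. Hence the SDP
$\max_{\rho\in\F}\ip{R}{\rho}$ can be solved in \class{NC} to within
$\delta$, with an exactly feasible solution and without binary search.
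For $\B=\mathbb{C}$ this is SDP~(I) of~\cite{Wu10b}, and we recover
Theorem~4 of that paper. For $\A=\mathbb{C}^2$ and $\alpha=I/2$ it is
SDP~(II). The constraints are written there as inequalities, but these
force equality because both sides have trace one.

\subsection{Solution to the Promise Problems}

We use the standard description of a prover. A prover who holds a
purification of $\V$ and sends a register $\M$ can produce exactly those
states on $\V\otimes\M$ that have the original marginal on $\V$. Indeed,
the prover cannot change that marginal, and any two of its purifications
are related by an isometry on the prover's side.

\begin{cor}\label{cor:qip}
$\class{QIP(2)}\subseteq\class{PSPACE}$ and
$\class{QMAM}\subseteq\class{PSPACE}$.
\end{cor}

\begin{proof}
A \class{QIP(2)} verifier prepares a pure state, keeps a part $\V$ of it,
sends the rest, and applies an accepting operator $R\in T$ to $\V$ and
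the reply $\M$. The maximum acceptance probability is
$\max_{\rho\in\F}\ip{R}{\rho}$, where $\B=\mathbb{C}$ and $\alpha$ is the
initial marginal on $\V$.

A \class{QMAM} verifier receives $\B$, announces a fair coin $a$,
receives $\M$, and applies an accepting operator $R_a$. The prover can
produce exactly the pairs of states $(\rho_0,\rho_1)$ with equal
marginals on $\B$. For $\A=\mathbb{C}^2$ and $\alpha=I/2$, these are the
pairs of diagonal blocks of $2\rho$ with $\rho\in\F$. So the maximum
acceptance probability is $\max_{\rho\in\F}\ip{R_0\oplus R_1}{\rho}$.

In both cases the data are obtained in \class{NC(poly)} by multiplying
out the verifier's gates. Apply Theorem~\ref{thm:constrained} with
$\delta$ a third of the gap between completeness and soundness. Then
$1/\delta$ is polynomial in $|x|$, hence polylogarithmic in $n$. The
composed circuit decides the language in \class{NC(poly)}, and
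Fact~\ref{fact:pspace} applies.
\end{proof}

Since $\class{QIP}=\class{QMAM}$~\cite{MW05}, this also gives
$\class{QIP}\subseteq\class{PSPACE}$.

\section{One-round Product QRG}\label{sec:qrg}

In a \class{product-QRG(2)} protocol the verifier prepares two pure
states, on spaces $\Z_Y$ and $\Z_N$. It sends part of the first to the
Yes prover and part of the second to the No prover. After their replies
it applies an accepting operator $R\in T$ on $\Z_Y\otimes\Z_N$. The
provers' reachable states form sets $\F_Y$ and $\F_N$ as in the
\class{QIP(2)} case. The game value
\[
 \max_{\rho\in\F_Y}\ \min_{\xi\in\F_N}\ \ip{R}{\rho\otimes\xi}
\]
has an inverse polynomial gap between yes-inputs and no-inputs.

\begin{cor}
$\class{product-QRG(2)}\subseteq\class{PSPACE}$.
\end{cor}

\begin{proof}
The game value is the number $\nu$ of Theorem~\ref{thm:constrained} for
$\F=\F_Y$ and
\[
 \R=\{\tr_{\Z_N}[R(I\otimes\xi)]:\xi\in\F_N\}\subseteq T .
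\]
Given $\rho$, an oracle for $\R$ must find $\xi\in\F_N$ that nearly
maximizes $\ip{I-\tr_{\Z_Y}[R(\rho\otimes I)]}{\xi}$. The singleton case
of Theorem~\ref{thm:constrained} does this. A second application of that
theorem approximates $\nu$, and we conclude as in
Corollary~\ref{cor:qip}.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:concl}

Descent on $\tr M^p$ proves the main theorem of~\cite{Wu10b} and its
three applications. We add two comparisons with the original algorithm.
Neither is needed above.

First, the original count of $O(r^2\log d/\delta^2)$ rounds can be
matched. Run Figure~\ref{fig:alg} for $\eps=1,\frac12,\frac14,\dots$,
starting each run from the matrix returned by the previous one. In the
rescaled problem $\mu\ge1$, and each run starts with
$\lmax(M)\le\mu+8\eps$. So $\ln\tr M^p$ starts below
$\ln d+p\ln\mu+8p\eps$ and never falls below $p\ln\mu$. The run therefore
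takes $O(\log d/\eps^2)$ rounds, and these counts form a geometric
series.

Second, the statement in~\cite{Wu10b} names a particular algorithm, and
Lemma~\ref{lem:step} shows that this algorithm is accurate too. Apply the
lemma to $I+H/p$ and $E/p$, after adding a large multiple of $I$ to $H$,
and let $p\to\infty$. For Hermitian $H$ and $E$ this gives
\[
 \ln\tr e^{H+E}\le\ln\tr e^H+\ip{e^H}{E}/\tr e^H+\norm{E}^2 .
\]
That algorithm plays $\rho_t\propto\exp(-\theta\sum_{s<t}N(\Pi_s))$
against best responses $\Pi_t$ for $J=\lceil16r^2\ln d/\delta^2\rceil$
rounds, with $\theta=\delta/(8r^2)$. Summing the inequality with
$E=-\theta N(\Pi_t)$ gives
\[
 \frac1J\sum_t\tr S(\rho_t)_+
 \le\lambda_{\min}\Bigl(\frac1J\sum_tN(\Pi_t)\Bigr)
   +\frac{\ln d}{\theta J}+\theta r^2\le\lambda^\star+\delta .
\]
By convexity, its output $\tr S(\frac1J\sum_t\rho_t)_+$ lies in
$[\lambda^\star,\lambda^\star+\delta]$.

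We have not reproved the stronger result of~\cite{GW13} on refereed games
with many messages. Its oracle must return the channels of a prover,
while ours returns only states. It would be interesting to find an
equally short rational formula for those channels.

\appendix

\section{Extended Preliminaries}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
For $0\le s\le1$ let $Z=M+sE$ and $g(s)=\tr Z^p$, so that
$g'(s)=p\tr(Z^{p-1}E)$. Differentiate again and evaluate the trace in an
eigenbasis of $Z$. The eigenvalues $z_i$ are at least $1$, so
\[
 g''(s)=p\sum_{k=0}^{p-2}\sum_{i,j}z_i^kz_j^{p-2-k}|E_{ij}|^2
 \le p^2\sum_{i,j}(z_i^p+z_j^p)|E_{ij}|^2
 =2p^2\tr(Z^pE^2)\le2p^2\norm{E}^2g(s).
\]
Hence $(\ln g)''\le g''/g\le2p^2\norm{E}^2$, and Taylor's formula gives
the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sign}]
All the operators are functions of $X$, so it suffices to treat a number
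$x\in[-1,1]$. With $w=(1+x)^k\ge0$ we have $\pi_k(x)=w/(1+w)\in[0,1]$,
and hence $x\pi_k(x)\le x_+$. If $x\ge0$, the difference is
$x/(1+w)\le1/k$, because $w\ge kx$. If $x<0$, it is at most
$|x|w\le|x|e^{-k|x|}\le1/k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $C=\sigma+\Delta$. If $0\le Z\le C$, then $Y=C^{-1/2}ZC^{-1/2}$
satisfies $Y^2\le Y$, that is, $ZC^{-1}Z\le Z$. Since $\tau\le C$, it
follows that $(ZC^{-1})\tau(ZC^{-1})^*\le Z$. The choices $Z=\sigma$ and
$Z=\Delta$ give
\[
 L\tau L^*\le\sigma,\qquad(I-L)\tau(I-L)^*\le\Delta .
\]
By the first inequality both terms of $\tilde\rho$ are positive
semidefinite, and their marginals on $\V$ add up to $\sigma$. By the
second and the triangle inequality,
\[
 \sqrt{\ip{R}{\rho}}=\norm{R^{1/2}\rho^{1/2}}_2
 \le\norm{R^{1/2}(L\otimes I)\rho^{1/2}}_2
   +\norm{((I-L)\otimes I)\rho^{1/2}}_2
 \le\sqrt{\ip{R}{\tilde\rho}}+\sqrt{\tr\Delta}.
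\]
The claim follows because $t\mapsto t^2$ is increasing and $2$-Lipschitz
on $[0,1]$.
\end{proof}

\section{Precision Issue}\label{app:precision}

Every step of Figure~\ref{fig:alg} can be carried out exactly, so we only
have to keep the numbers short. Let $q=16d^2/\eps$. In step 2(a), round
$q\rho$ entrywise to a nearest Hermitian matrix of Gaussian integers, add
$dI$, and call the result $W$. Then $0\le W-q\rho\le2dI$. So
$\hat\rho=W/\tr W$ is a mixture of $\rho$ with another state of weight at
most $2d^2/q$, and $\norm{\hat\rho-\rho}_1\le\eps/4$. Use $\hat\rho$ in
place of $\rho$ in the oracle call, the test and the output.

This adds at most $\eps/2$ to the bound in~\eqref{eq:stop}, which stays
within the allowed $4\eps$. An update now guarantees
$\ip{\rho}{M-G}\ge3\eps/4$, so the decrease in~\eqref{eq:drop} is at
least $\eps^2/32$, and the bound on the number of updates doubles. Every
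oracle query now has length bounded by one fixed polynomial in $n$, and
hence so does every answer. An update therefore adds only polynomially
many bits to each numerator and denominator in $M$. All numbers have
polynomial length throughout, and the rounds compose to an \class{NC}
algorithm.

\end{document}
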